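# Smoothing Doubling Metrics for Data Sanitization: The Lower Bounds and Sparse Partition Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Yang and Huang explained the success of DBSCAN against poisoning attacks by a sampling theorem in doubling metrics. Their main tool is a theorem of Huang, Jiang, Li and Wu: after a $(1\pm\epsilon)$-distortion of the distances, the balls of a metric of doubling dimension $\rho$ have VC dimension $\epsilon^{-O(\rho)}$. We determine how far both theorems can be improved. The smallest VC dimension that such a distortion can guarantee is $\Theta(\rho\log\frac1\epsilon)$, and more precisely
$$\rho\log\tfrac1\epsilon+\tfrac32\log\log\tfrac1\epsilon\pm O\big(\rho+\log\log\log\tfrac1\epsilon\big).$$
The lower bound holds for every distortion. The upper bound is an exponential improvement and answers a question of Huang et al. Its leading term also holds for all weighted versions of the distance simultaneously. For data sanitization, we show that roughly the square root of the previous sample size suffices for DBSCAN, and we prove a matching lower bound for every sanitizer.

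## 1 Introduction

A poisoning attack adds crafted points to a training set, and a **data sanitization defense** tries to delete them before training. Density-based defenses such as DBSCAN (Ester et al., 1996) work once the clean sample fills its domain. Ding, Yang and Huang (2021) asked how large the sample must be for this to happen. They proved a sufficient bound that depends on the doubling dimension $\rho$ of the domain and not on the ambient dimension. Its dominant term is
$$\tilde\Theta\big(\rho\,\lambda^2(\Delta/\delta)^{2\rho}\,\epsilon^{-\rho-2}\big),\tag{1}$$
up to a factor $(\frac{1+\epsilon}{1-\epsilon})^{2\rho}$. Here $\Delta$ is the diameter, $\delta$ is the DBSCAN radius, $\lambda$ measures non-uniformity, and $\epsilon<\frac18$.

Their proof needs a bound on the **VC dimension of balls**, which the doubling dimension alone does not give. Even a norm on $\mathbb R^3$ arbitrarily close to the Euclidean one can have balls of infinite VC dimension (Bhusal et al., 2026). Huang et al. (2018) found a way around such examples: the distances can be changed by factors $1\pm\epsilon$ so that the VC dimension becomes $\epsilon^{-O(\rho)}$. This is the origin of the factor $\epsilon^{-\rho}$ in (1).

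Huang et al. asked whether their exponential bound can be improved, and noted that its proof seems hard to extend to weighted distances. They proved a probabilistic substitute, for weights whose distinct values differ by factors of at least two. For each *fixed* subset, a random distortion behaves on that subset as if the dimension were $O(\rho\log\frac1\epsilon+\log\log\frac1\tau)$, with probability $1-\tau$. As they point out, this does not bound the VC dimension, because one cannot take a union bound over all subsets. Later work on coresets in doubling metrics uses other methods (Cohen-Addad et al., 2021; Hu et al., 2026). We know of no improvement to the worst-case bound.

### 1.1 Our Contributions

Let $\mathrm{VC}^*(\rho,\epsilon)$ be the smallest VC dimension that a $(1\pm\epsilon)$-distortion can guarantee in doubling dimension $\rho$ (Definition 2).

**(i).** In Section 3 we construct spaces on which **every distortion** has large VC dimension. They give $\mathrm{VC}^*(\rho,\epsilon)=\Omega(\rho\log\frac1\epsilon)$ and
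$$\mathrm{VC}^*(\rho,\epsilon)\ge \rho\log\tfrac1\epsilon+\tfrac32\log\log\tfrac1\epsilon-O\big(\rho+\log\log\log\tfrac1\epsilon\big).$$
For fixed $\rho$, Euclidean point sets already force the leading term.

**(ii).** In Section 4 we show that **both terms are sharp, including their coefficients**:
$$\mathrm{VC}^*(\rho,\epsilon)\le \rho\log\tfrac1\epsilon+\tfrac32\log\log\tfrac1\epsilon+O(\rho).$$
The same distorted distance has VC dimension $O(\rho\log\frac1\epsilon)$ under arbitrary multiplicative and additive weights.

The difficulty comes from balls much larger than the set to be shattered. A hierarchical partition may split a tiny set into $2^{\Omega(\rho)}$ pieces at arbitrarily many scales, as dyadic cubes do near the origin. Different scales can then select different unions of these pieces. We use a hierarchy that splits *every* tiny set into at most $2\rho$ pieces.

**(iii).** In Section 5 we return to (1). An elementary argument shows that DBSCAN with constant $\mathtt{MinPts}$ needs only $\lambda\cdot O(\Delta/\delta)^\rho\log(\Delta/\delta)$ samples. We then construct an attack with **one poisoning point** that defeats every sanitizer. On domains in $\mathbb R^k$, the two bounds agree up to a constant factor in $\delta$.

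## 2 Preliminaries

Throughout, $\rho$ is a positive integer, $0<\epsilon\le\frac18$, and $\log$ has base two. All implicit constants are absolute. In a metric space $(X,d)$, the closed ball with center $c\in X$ and radius $r$ is $\mathbb B(c,r)$.

**Definition 1 (Doubling Dimension).** The space $X$ has doubling dimension at most $\rho$ if each ball can be covered by $2^\rho$ balls of half its radius, centered in $X$.

Iterating the definition gives two standard facts for $0<r\le R$. A ball of radius $R$ can be covered by $(2R/r)^\rho$ balls of radius $r$. It therefore contains at most $(4R/r)^\rho$ points that are *$r$-separated*, meaning that their pairwise distances exceed $r$.

**Definition 2 (Smoothed Distance).** An $\epsilon$-smoothed distance is a function $g:X\times X\to\mathbb R$ with $(1-\epsilon)d\le g\le(1+\epsilon)d$. Its balls are $\mathbb B_g(c,r)=\{x:g(c,x)\le r\}$. The *trace* of a ball on $H\subseteq X$ is its intersection with $H$. The set $H$ is *shattered* if all its subsets are traces, and $\mathrm{VC}(g)$ is the largest size of a shattered set. We put
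$$\mathrm{VC}^*(\rho,\epsilon)=\sup_X\ \min_g\ \mathrm{VC}(g),$$
where $X$ ranges over finite metric spaces of doubling dimension at most $\rho$.

**Remark 1.** As in Huang et al. (2018) and Ding et al. (2021), $g$ need not satisfy the triangle inequality exactly. Our lower bounds do not even assume that $g$ is symmetric. The function in our upper bound is symmetric.

We will also use the following **gluing fact**. Suppose a metric space is the union of two parts at distance at least $R$ from each other. If each part has diameter at most $R/2$ and doubling dimension at most $\rho$, then the union has doubling dimension at most $\rho$. Indeed, a ball of radius $r<R$ is a ball of one part, and for $r\ge R$ two balls of radius $r/2$ cover everything.

## 3 The Lower Bound for Smoothed Distances

The usual way to shatter a set is to supply one center for each subset. The doubling condition leaves room for about $\epsilon^{-\rho}$ centers per scale, which gives the leading term below. For the second term we use $\Theta(\log\frac1\epsilon)$ scales, and let each center serve a whole chain of subsets.

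**Theorem 1.** *We have $\mathrm{VC}^*(\rho,\epsilon)\ge\rho\lfloor\log\frac1{3\epsilon}\rfloor$. Moreover,*
$$\mathrm{VC}^*(\rho,\epsilon)\ge \rho\log\tfrac1\epsilon+\tfrac32\log\log\tfrac1\epsilon-2\log\log\log\tfrac1\epsilon-O(\rho).$$

Let $T_h$ be the set of words of length $h$ over an alphabet of size $2^\rho$. If two words first differ in position $i\in\{1,\dots,h\}$, their distance is $t(u,u')=2^{h-i}$. This is an ultrametric with minimum distance $1$ and diameter $2^{h-1}$. Every subset of $T_h$ has doubling dimension at most $\rho$: a ball consists of the words with a given prefix, and we split it by the next letter.

Fix $h=\lfloor\log\frac1{3\epsilon}\rfloor\ge1$, and let $C_0,\dots,C_{J-1}$ be disjoint copies of $T_h$. We say that a vector $v\in\mathbb Z^m$ *realizes* a set $S\subseteq[m]=\{1,\dots,m\}$ if $S=\{x:v(x)\le\theta\}$ for some integer $\theta$.

**Lemma 1.** *Let $m,J,V,b$ be positive integers with $m\le2^{\rho b}$ and $4^{J-1}V2^b\le2^h$. Suppose each $c\in\bigcup_jC_j$ is assigned a vector $v_c\in\{0,\dots,V\}^m$ such that*

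1. *$\|v_c-v_{c'}\|_\infty\le t(c,c')$ whenever $c,c'$ lie in the same copy, and*
2. *every subset of $[m]$ is realized by some $v_c$.*

*Then $\mathrm{VC}^*(\rho,\epsilon)\ge m$.*

*Proof.* Identify $H=[m]$ with $m$ words of $T_b$, and give it the metric $2^{h-b}t$. Give $C_j$ the metric $4^jt$. Put $R_j=4^j2^h$, $X_{-1}=H$ and $X_j=X_{j-1}\cup C_j$. For $c\in C_j$ and $y\in X_{j-1}$, define
$$d(c,y)=\begin{cases}R_j+4^jv_c(y),& y\in H;\\ R_j,&\text{otherwise.}\end{cases}$$
Since $V\le2^{h-1}$, these distances lie in $[R_j,\frac32R_j]$. By induction, both $C_j$ and $X_{j-1}$ have diameter at most $R_j/2$.

**First, we check that $X_j$ is a metric space of doubling dimension at most $\rho$.** By induction and the diameter bounds, it suffices to verify
$$|d(c,y)-d(c',y)|\le d(c,c'),\qquad |d(c,y)-d(c,y')|\le d(y,y')$$
for $c,c'\in C_j$ and distinct $y,y'\in X_{j-1}$. The first inequality follows from condition 1. In the second, the left side vanishes unless $y$ or $y'$ lies in $H$. In that case it is at most $4^jV\le2^{h-b}\le d(y,y')$. The gluing fact then bounds the doubling dimension.

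**Second, we check that every $\epsilon$-smoothed distance $g$ on $X_{J-1}$ shatters $H$.** The empty set and $H$ itself are clearly traces. Any other subset has the form $S=\{x:v_c(x)\le\theta\}$ with $c\in C_j$ and $0\le\theta<V$. Put $A=2^h+\theta$. Then $2A+1<3\cdot2^h\le1/\epsilon$. Hence, for $x\in S$ and $y\in H\setminus S$,
$$g(c,x)\le(1+\epsilon)4^jA<(1-\epsilon)4^j(A+1)\le g(c,y).$$
So $S$ is the trace of a ball centered at $c$. ∎

The subsets of $[m]$ can be covered by $O(2^m/\sqrt m)$ chains. However, condition 1 requires nearby centers to have similar chains. Call a list of $2^a$ vectors in $\{0,\dots,2m\}^m$ a *bundle* if any two of them have $\ell_\infty$-distance at most $1$. The next lemma shows that grouping chains into bundles costs little. Its last step is the standard random covering argument (cf. Lovász, 1975).

**Lemma 2.** *Let $m\ge2$ and let $a$ be an integer with $\log m\le a\le m/(3\log m)$. There are at most $8a^22^{m-a}/\sqrt m$ bundles whose vectors together realize every subset of $[m]$.*

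*Proof.* Choose a bijection $\pi:[m]\to\{0,\dots,m-1\}$ and an offset $o\in\{0,\dots,a-1\}$, uniformly and independently. Write $\pi(x)+o=a\,q(x)+s(x)$ with $0\le s(x)<a$, and call $q(x)$ the block of $x$. The vectors
$$v_u(x)=2q(x)+u_{s(x)},\qquad u=(u_0,\dots,u_{a-1})\in\{0,1\}^a,$$
form a bundle. With threshold $2q$, this bundle realizes every set consisting of all blocks before $q$ and an arbitrary subset of block $q$.

We claim that each fixed set $S$ is realized with probability at least
$$p=\frac{2^{a-1}\sqrt m}{a\,2^m}.$$
Let $k=|S|$, and suppose first that $a\le k\le m-a$. The block containing position $k$ then has $a$ elements. The number of them that precede position $k$ is $s=(k+o)\bmod a$, which is uniform. The bundle thus realizes at least $\binom as$ sets of size $k$. By symmetry and $\binom mk\le2^m/\sqrt m$, the probability of realizing $S$ is at least
$$\frac1a\sum_{s=0}^{a-1}\binom as\Big/\binom mk\ \ge\ p.$$
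For the other values of $k$, the bundle realizes the set in the first $k$ positions. The probability is then at least $1/\binom mk\ge m^{-a}\ge p$, because $m^{3a}\le2^m$.

Now draw $\lceil p^{-1}\ln(p2^m)\rceil$ independent bundles. The expected number of unrealized sets is at most $1/p$. Fix an outcome meeting this bound. For each unrealized set, add a bundle consisting of copies of the indicator vector of its complement. Since $0\le\ln(p2^m)\le2a$, we use at most $(2a+2)/p\le4a/p$ bundles. ∎

*Proof (of Theorem 1).* For the first bound, apply Lemma 1 with $J=V=1$, $b=h$ and $m=\rho h$. There are $2^m$ centers, and we assign them all the vectors of $\{0,1\}^m$.

If $\rho>h$, or if $h$ is below an absolute constant, then $\log\log\frac1\epsilon=O(\rho)$ and the first bound implies the second. So assume that $\rho\le h$ and that $h$ is large. Set
$$b=\lceil3\log h\rceil,\quad a=\rho b,\quad J=\lceil h/4\rceil,\quad m=\rho h+\Big\lfloor\log\frac{h^{3/2}}{64a^2}\Big\rfloor,\quad V=2m.$$
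Then $\rho h/2\le m\le2h^2$ and $V\le2^b$. Consequently
$$4^{J-1}V2^b\le2^{h/2+2b}\le2^h,\qquad \log m\le b\le a,\qquad 3a\log m\le3\rho b^2\le m.$$
The numerical hypotheses of both lemmas therefore hold.

Group the words of each $C_j$ by their first $h-b$ letters. There are $J2^{\rho h-a}$ groups, each of size $2^a$. By the choice of $m$,
$$\frac{8a^22^{m-a}}{\sqrt m}\le\frac{h^{3/2}}{8\sqrt m}\,2^{\rho h-a}\le J2^{\rho h-a}.$$
So each bundle of Lemma 2 can be assigned its own group. Unused groups receive zero vectors.

Distinct words in one group have $t\ge1$. Words in different groups of one copy have $t\ge2^b\ge V$. Thus both conditions of Lemma 1 hold, and $\mathrm{VC}^*(\rho,\epsilon)\ge m$. Substituting $h=\log\frac1\epsilon-O(1)$ finishes the proof. ∎

The data in Ding et al. (2021) lie in a high-dimensional Euclidean space. This restriction does not reduce the leading term.

**Theorem 2.** *Let $h$ be any positive integer with $80(\rho h)^{3/2}2^h\le1/\epsilon$. There is a finite Euclidean point set of doubling dimension at most $\rho$ on which every $\epsilon$-smoothed distance has VC dimension at least $\rho h$. For fixed $\rho$ and $\epsilon\to0$, this gives the lower bound $(1-o(1))\rho\log\frac1\epsilon$.*

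*Proof.* Take orthonormal vectors indexed by words. For a word $u$ of length $\ell$, let $\phi(u)=\sum_{i=1}^{\ell}2^{\ell-i}e_{u_1\cdots u_i}$. Then $\|\phi(u)\|^2=(4^\ell-1)/3$. If $t(u,u')=2^i$, then
$$\|\phi(u)-\phi(u')\|^2=L_i:=\tfrac23(4^{i+1}-1).$$
We have $L_{i-1}+\frac12=L_i/4$. So splitting by the next letter still halves the radius, even if each squared distance is increased by at most $\frac12$.

Put $m=\rho h$, $b=\lfloor\log m\rfloor+1$ and $\beta=2^{h-b}$. Choose a bijection $u\mapsto\sigma_u$ from $T_h$ to $\{\pm1\}^m$, and distinct words $w_1,\dots,w_m\in T_b$. With $f_1,\dots,f_m$ the standard basis of $\mathbb R^m$, define
$$c_u=\Big(\phi(u),\,0,\,\frac{\sigma_u}{4\sqrt m},\,0\Big),\qquad x_i=\Big(0,\,\beta\phi(w_i),\,\frac\beta2f_i,\,2^{h+1}\Big).$$
By the previous paragraph, each of $\{c_u\}$ and $\{x_i\}$ has doubling dimension at most $\rho$. Each has diameter at most $2^h$, so the gluing fact applies to their union.

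Expanding the square gives $\|c_u-x_i\|^2=A-G\sigma_u(i)$. Here $A\le5\cdot4^h$ is independent of $u$ and $i$, and
$$G=\frac{\beta}{4\sqrt m}\ge\frac{2^h}{8m^{3/2}}\ge2\epsilon A.$$
It follows that $(1+\epsilon)^2(A-G)<(1-\epsilon)^2(A+G)$. So every smoothed distance has a ball around $c_u$ with trace $\{x_i:\sigma_u(i)=1\}$. ∎

## 4 The Optimal Smoothed Distance

We now match Theorem 1. Section 4.1 builds a hierarchy of partitions, and Section 4.2 derives a smoothed distance from it. In both, $X$ is a finite metric space of doubling dimension at most $\rho$.

### 4.1 A Partition Theorem

**Theorem 3.** *Let $L=8\rho+22$. There are partitions $\mathcal P_j$ of $X$, for $j\in\mathbb Z$, such that $\mathcal P_j$ refines $\mathcal P_{j+1}$ and:*

* *(P1) each cell of $\mathcal P_j$ has diameter at most $2^j$;*
* *(P2) each ball of radius $R\ge2^j$ meets at most $(2^{10}R/2^j)^\rho$ cells of $\mathcal P_j$;*
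* *(P3) each ball of radius $2^{j-2L}$ meets at most $2\rho$ cells of $\mathcal P_j$.*

**Remark 2.** The idea behind (P3) is known. Le Donne and Rajala (2015) bounded the Nagata dimension by the Assouad dimension. Filtser (2020) used random shifts to build partitions in which small balls meet $\tilde O(\rho)$ cells, and Busch et al. (2023) built hierarchies of such partitions. We need $O(\rho)$ cells together with the exact exponent in (P2) at every dyadic scale, so we give a proof.

**Lemma 3.** *Let $\kappa=2^{-8\rho-19}$ and $s>0$. There is a partition of $X$ into cells of diameter at most $s$ such that each ball of radius $R\ge s$ meets at most $(24R/s)^\rho$ cells, and each ball of radius $\kappa s$ meets at most $2\rho$ cells.*

*Proof.* Let $N$ be a maximal $(s/4)$-separated set. For $p\in N$, draw $\omega_p$ independently and uniformly from $[0,s/4]$. Assign each point $x$ to a site $p\in N$ minimizing $f_x(p)=d(x,p)+\omega_p$. Every point is within $s/2$ of its site, which gives the diameter bound. The sites of the cells meeting a ball of radius $R\ge s$ lie in a ball of radius $3R/2$, so there are at most $(24R/s)^\rho$ of them.

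Let $Y$ be a maximal $\kappa s$-separated set. Each ball of radius $\kappa s$ lies in $\mathbb B(y,2\kappa s)$ for some $y\in Y$. Put $N_y=N\cap\mathbb B(y,s)$, so that $|N_y|\le16^\rho$. If the cell of $p$ meets $\mathbb B(y,2\kappa s)$, then $p\in N_y$ and $f_y(p)\le\min_qf_y(q)+4\kappa s$.

Let $E_y$ be the event that some distinct $p_0,\dots,p_{2\rho}\in N_y$ satisfy $|f_y(p_i)-f_y(p_0)|\le4\kappa s$ for all $i$. It suffices to avoid all these events. Conditioning on $\omega_{p_0}$ and taking a union bound gives
$$\Pr[E_y]\le16^{\rho(2\rho+1)}(32\kappa)^{2\rho}.$$
The event $E_y$ is mutually independent of the events $E_{y'}$ with $d(y,y')>2s$. At most $(8/\kappa)^\rho$ indices remain, including $y$ itself.

The Lovász Local Lemma (Alon and Spencer, 2016) states that events of probability at most $p$, each mutually independent of all but $D$ others, can all be avoided if $ep(D+1)\le1$. Here
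$$e\cdot16^{\rho(2\rho+1)}(32\kappa)^{2\rho}(8/\kappa)^\rho=e\,(2^{8\rho+17}\kappa)^\rho=e\,4^{-\rho}<1.\qquad∎$$

*Proof (of Theorem 3).* Each cell of $\mathcal P_j$ will have a center within $2^{j-1}$ of all its points, which gives (P1). Choose a multiple $i_0$ of $L$ such that $2^{i_0}$ is less than the minimum distance in $X$. For $j\le i_0$, let $\mathcal P_j$ consist of singletons. All three properties hold at these levels.

Suppose $\mathcal P_i$ has been built, where $i\ge i_0$ is a multiple of $L$. Take a partition $\mathcal Q$ from Lemma 3 with $s=2^{i+L-2}$. For $j=i+1,\dots,i+L$, do the following in each $Q\in\mathcal Q$:

1. Among the level-$(j-1)$ centers lying in $Q$, choose a maximal $2^{j-2}$-separated subset. These are level-$j$ centers.
2. Attach each level-$(j-1)$ cell whose center lies in $Q$ to a chosen center in $Q$ within distance $2^{j-2}$ of its own center.

The cells attached to one center form a cell of $\mathcal P_j$. Its points are within $2^{j-2}+2^{j-2}$ of that center, as required.

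For (P2), the centers of the cells meeting a ball of radius $R\ge2^j$ lie in a ball of radius $3R/2$. Cover the latter by $(24R/2^j)^\rho$ balls of radius $2^{j-3}$. Each small ball meets at most $24^\rho$ cells of $\mathcal Q$, and contains at most one level-$j$ center from each. Since $24^2<2^{10}$, (P2) follows.

For (P3), first take $j=i+L$. Each $Q$ contains at most one level-$j$ center. So the level-$j$ cell of a point is determined by the cell of $\mathcal Q$ containing its level-$i$ center. For the points of $\mathbb B(x,2^{j-L})$, these centers lie within $2^{i+1}=\kappa s$ of $x$. Hence this ball meets at most $2\rho$ cells of $\mathcal P_j$.

For general $j$, let $j'$ be the largest multiple of $L$ with $j'\le j$. Then $2^{j-2L}\le2^{j'-L}$ and $\mathcal P_{j'}$ refines $\mathcal P_j$, which proves (P3). ∎

### 4.2 The Smoothing Approach

Like Huang et al. (2018), we measure distance at a level of the hierarchy that is fine relative to the pair. In this subsection, put $h=\lceil\log\frac2\epsilon\rceil$ and $\eta=2^{1-h}\le\epsilon$.

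Let $\mathcal P_i(x)$ be the cell containing $x$, and let $D_i(x,y)$ be the minimum distance between $\mathcal P_i(x)$ and $\mathcal P_i(y)$. For $x\ne y$, let $\ell$ be the largest integer with $D_\ell(x,y)\ge2^{\ell+h}$. Define **$g(x,y)$ to be $D_\ell(x,y)$ rounded up to an integer power of $1+\eta$**, and put $g(x,x)=0$.

Since $D_\ell\le d\le D_\ell+2^{\ell+1}\le(1+\eta)D_\ell$, we have
$$d/(1+\eta)\le g\le(1+\eta)d.\tag{2}$$
So $g$ is a symmetric $\epsilon$-smoothed distance. It also satisfies
$$d(x,y)\ge2^{i+h+1},\ \ x'\in\mathcal P_i(x),\ \ y'\in\mathcal P_i(y)\quad\Longrightarrow\quad g(x',y')=g(x,y).\tag{3}$$
Indeed, the hypothesis gives $D_i(x,y)\ge2^{i+h+1}-2^{i+1}\ge2^{i+h}$, and the two pairs have the same $D_j$ for all $j\ge i$.

**Theorem 4.** *The function $g$ has the following properties.*

*(a) $\mathrm{VC}(g)\le\rho\log\frac1\epsilon+\frac32\log\log\frac1\epsilon+O(\rho)$.*

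*(b) For every $\alpha>0$ and all functions $w,w':X\to\mathbb R$, the ranges*
$$\{x:\ w(x)\,g(c,x)^\alpha+w'(x)\le r\},\qquad c\in X,\ r\in\mathbb R,$$
*have at most $m^4(C/\epsilon)^\rho\log\frac1\epsilon$ traces on any set of $m\ge1$ points, where $C$ is an absolute constant. Their VC dimension is therefore at most $\rho\log\frac1\epsilon+O(\rho+\log\log\frac1\epsilon)$.*

*Proof.* **(a)** Let $H$ be a shattered set with $m\ge3$ points, and let $a,b\in H$ attain its diameter $t$. Consider a ball $\mathbb B_g(c,r)$ containing $a$ and $b$. Put $M=\max\{t,d(c,a)\}$, and define the *level* $i$ of the ball by
$$2^{i+h+1}\le M/8<2^{i+h+2}.$$
One of $a,b$ is at distance at least $M/2$ from $c$. So (2) gives $r\ge4M/9$.

We claim that $\mathbb B_g(c',r)=\mathbb B_g(c,r)$ for every $c'\in\mathcal P_i(c)$. If $d(c,x)\ge M/8$, then $g(c',x)=g(c,x)$ by (3). Otherwise both $d(c,x)$ and $d(c',x)$ are at most $M/4$, and $x$ lies in both balls. This proves the claim. In particular, **balls with the same level and the same center cell form a chain under inclusion**.

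Call the ball *near* if $t>2^{i-2L}$. Since also $t<2^{i+h+5}$, near balls have at most $h+2L+5$ different levels. At level $i$, the center lies in $\mathbb B(a,2^{i+h+5})$. By (P2), it lies in one of at most $2^{(h+15)\rho}$ cells.

Call the ball *far* if $t\le2^{i-2L}$. Then $t\le M/16$ and $M=d(c,a)$, so $d(c,x)\ge M/8$ for all $x\in H$. By (3), the trace is a union of parts of the partition that $\mathcal P_i$ induces on $H$. Let $i^*$ be the least integer with $t\le2^{i^*-2L}$. By nestedness, the trace is also a union of parts induced by $\mathcal P_{i^*}$. By (P3), there are at most $2\rho$ such parts. Thus **all far balls together have at most $4^\rho$ traces**.

Consider the subsets of $H$ that contain $a$, $b$ and exactly $\lfloor(m-2)/2\rfloor$ other points. All of them are traces, and a chain contains at most one of them. Hence
$$\frac{2^{m-3}}{\sqrt m}\le\binom{m-2}{\lfloor(m-2)/2\rfloor}\le(h+2L+5)\,2^{(h+15)\rho}+4^\rho.$$
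Taking logarithms gives $m\le\rho h+\log h+\frac12\log m+O(\rho)$. This implies $m=O(\rho h)$. Substituting back gives $m\le\rho h+\frac32\log h+O(\rho)$.

**(b)** Fix a set $H$ of $m$ points, and call $(g(c,x))_{x\in H}$ the *profile* of $c$. One profile yields at most $m+1$ traces as $r$ varies. So the centers $c\in H$ contribute at most $m(m+1)$ traces.

For $c\notin H$, let $y$ be a nearest point of $H$. Define $i$, $A$ and $u$ by
$$2^{i+h+1}\le d(c,y)<2^{i+h+2},\qquad A=H\cap\mathbb B(y,2^{i-2L}),\qquad u=d(y,H\setminus A),$$
with $u=\infty$ if $A=H$. There are at most $m^2$ possible pairs $(y,A)$. We fix one, which also fixes $u$.

*Case 1: $u\le2^{i+h+3}$.* Since $u>2^{i-2L}$, there are at most $h+2L+3$ choices of $i$. For each, (3) shows that the profile is determined by $\mathcal P_i(c)$. By (P2), there are at most $2^{(h+12)\rho}$ choices of this cell.

*Case 2: $u>2^{i+h+3}$.* We treat $H\setminus A$ and $A$ separately.

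If $H\setminus A$ is nonempty, define $i'$ by $2^{i'+h+1}\le u/2<2^{i'+h+2}$. We have $d(c,y)<u/2$, so $d(c,x)\ge u/2$ for all $x\in H\setminus A$. The profile on $H\setminus A$ is therefore determined by $\mathcal P_{i'}(c)$. The level $i'$ depends only on $u$, so (P2) leaves at most $2^{(h+12)\rho}$ possibilities.

Among the partitions of $A$ induced by the hierarchy, take the finest one with at most $2\rho$ parts. It depends only on $A$. By (P3) and (3), the profile is constant on each of its parts. For $x\in A$ we have $d(c,y)\le d(c,x)\le(1+\eta)d(c,y)$. By (2), the ratio $g(c,x)/g(c,y)$ is then one of the six numbers $(1+\eta)^{-2},\dots,(1+\eta)^3$. So the vector of these ratios has at most $6^{2\rho}$ possibilities.

Fix the profile on $H\setminus A$ and the ratios on $A$. Only the two real parameters $\xi=g(c,y)^\alpha$ and $r$ remain. Membership of each $x\in H$ in the range is an affine inequality in $(\xi,r)$, and $m$ half-planes produce $O(m^2)$ membership patterns.

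Summing over both cases and all pairs $(y,A)$ gives $O(m^4)(h+L)\,36^\rho\,2^{(h+12)\rho}$ traces. This is the claimed bound, and comparing it with $2^m$ bounds the VC dimension. ∎

**Remark 3.** **(i)** Theorem 4 extends to infinite doubling spaces by compactness. Each pair has at most three admissible values of $g$, and any violation of the conclusions involves finitely many pairs. This argument does not address measurability.

**(ii)** By Theorem 4 and the sampling bound of Li et al. (2001), $O(\rho\log\frac1\epsilon/\epsilon_0^2)$ random points estimate the masses of all $g$-balls within $\pm\epsilon_0$, with constant probability. The corresponding step in Ding et al. (2021) uses $\tilde O(\rho\,\epsilon^{-\rho}/\epsilon_0^2)$ points.

## 5 The Sample Size for Data Sanitization

Theorem 4 removes the factor $\epsilon^{-\rho}$ from uniform convergence over all radii. DBSCAN uses only one radius, and this allows the squares in (1) to be removed as well.

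We use the model of Ding et al. (2021). The clean set $P$ consists of $n$ independent samples from a distribution $\mu$ on a compact connected domain $\Omega$. The domain has diameter $\Delta>\delta$ and lies on a manifold $\mathcal F$ in Euclidean space. A ball centered in $\Omega$ is *enclosed* if its intersection with $\mathcal F$ lies in $\Omega$. We assume the following.

* If $B$ and $B'$ have equal radii and centers in $\Omega$, and $B$ is enclosed, then $\mu(B')\le\lambda\mu(B)$.
* Each point of $\Omega$ lies in an enclosed ball of radius $\delta/8$. This replaces their curvature condition on $\partial\Omega$ and serves the same purpose.
* The attacker adds a set $Q$ of $z<n$ points, each farther than $\delta$ from $\Omega$.

A *sanitizer* receives the unordered set $P\cup Q$ and the numerical parameters, but not $\Omega$. It succeeds if it outputs $P$. Recall that DBSCAN with radius $\delta$ calls a point a *core point* if its $\delta$-ball contains more than $\mathtt{MinPts}$ input points. It links core points within distance $\delta$ into clusters, and attaches each remaining point to a core point within distance $\delta$ if there is one.

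**Theorem 5.** *(a) Suppose $\Omega$ is covered by $N$ balls of radius $\delta/8$ centered in $\Omega$. In doubling dimension $\rho$, one can take $N\le(16\Delta/\delta)^\rho$. If $0<\tau<1$ and*
$$n\ge\lambda N\big(2\,\mathtt{MinPts}+8\ln(N/\tau)\big),$$
*then with probability at least $1-\tau$, the largest DBSCAN cluster equals $P$ for every $Q$.*

*(b) Let $k\ge2$, $\lambda\ge1$ and $\Delta\ge128\delta$. Put*
$$n_0=\frac{1+\lambda}2\Big(\frac\Delta{4\delta}\Big)^k,\qquad M=\Big(\frac\Delta{16\delta}\Big)^k.$$
*If $n_0\le n\le\frac14n_0\ln M$, then for every sanitizer, possibly randomized, there is an instance with $\mathcal F=\mathbb R^k$ and $z=1$ on which it succeeds with probability $O(M^{-1/3}\ln M)$.*

Part (a) is a standard covering argument (cf. Niyogi et al., 2008). Part (b) hides the poisoning point among the isolated vertices of a random geometric graph, whose number is a classical subject (Penrose, 2003).

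*Proof.* **(a)** One of the $N$ covering balls has mass at least $1/N$. So every enclosed ball of radius $\delta/8$ has mass at least $1/(\lambda N)$. Enlarge the covering balls to radius $\delta/4$. Each now contains an enclosed ball of radius $\delta/8$. By the Chernoff bound, all of them contain more than $\mathtt{MinPts}$ samples, except with probability at most $Ne^{-n/(8\lambda N)}\le\tau$.

In that event, every point of $P$ is a core point. The enlarged balls have a connected intersection graph because $\Omega$ is connected. Samples in intersecting balls are within distance $\delta$, so $P$ lies in one cluster. No point of $Q$ is within distance $\delta$ of $P$, and $|Q|<|P|$. Hence $P$ is the largest cluster.

**(b)** Let $\Omega_0$ be the ball of diameter $\Delta$ centered at the origin. Let $f$ be the probability density on $\Omega_0$ that is constant on the half $x_1<0$ and $\lambda$ times as large on the other half. A ball of radius $2\delta$ in the first half has mass $p=1/n_0$. The ball $G$ of radius $\Delta/8$ around $(-\Delta/4,0,\dots,0)$ has mass $Mp$, so $p\le1/M\le1/64$. It lies at distance $\Delta/8$ from the boundary of the first half.

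Choose $q$ uniformly from $G$. Remove the open ball of radius $2\delta$ around $q$ from $\Omega_0$, and call the result $\Omega$. Give $\Omega$ the density $f/(1-p)$, and put $Q=\{q\}$. This instance satisfies all the assumptions above. Its boundary consists of two spheres of radius at least $2\delta$, so it also satisfies the original curvature condition.

Call an input point *plausible* if it lies in $G$ and all other input points are at distance at least $2\delta$ from it. List the input in random order as $x_0,\dots,x_n$. The joint density of this list and the event $q=x_j$ is
$$\frac{\mathbf 1[x_j\text{ is plausible}]}{(n+1)\,\mathrm{vol}(G)\,(1-p)^n}\prod_{i\ne j}f(x_i).$$
Since $f$ is constant on $G$, **given the input, $q$ is uniform among the plausible points**. The success probability is thus at most $\mathbb E[1/(1+Y)]$, where $Y$ is the number of plausible points of $P$.

Condition on $q$. For $x\in G$, put $\pi(x)=\mu(\mathbb B(x,2\delta))\le p/(1-p)$. We have $\mu(G)\ge Mp/2$ and $1\le np\le\frac14\ln M$. Therefore
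$$\mathbb EY=n\int_G(1-\pi(x))^{n-1}\,d\mu(x)\ \ge\ \frac{Mnp}2\,e^{-4np/3}\ \ge\ \frac{M^{2/3}}2.$$
To bound $\mathbb E[Y(Y-1)]$, split the ordered pairs of clean points $x,y\in G$ by their distance.

* If $\|x-y\|>4\delta$, both are plausible with probability $(1-\pi(x)-\pi(y))^{n-2}\le\big((1-\pi(x))(1-\pi(y))\big)^{n-2}$. These pairs contribute at most $(1+O(p))(\mathbb EY)^2$.
* For the other pairs, use the bound $(1-\pi(x))^{n-2}$ and $\mu(\mathbb B(x,4\delta))\le2^kp/(1-p)$. They contribute $O(2^knp)\,\mathbb EY$.

Since $2^k\le M^{1/3}$, we obtain $\mathrm{Var}(Y)/(\mathbb EY)^2=O(M^{-1/3}\ln M)$. By Chebyshev's inequality,
$$\mathbb E\frac1{1+Y}\le\Pr\Big[Y<\frac{\mathbb EY}2\Big]+\frac2{\mathbb EY}=O(M^{-1/3}\ln M).$$
This bounds the success probability averaged over $q$, so the same bound holds for some fixed $q$. ∎

**Putting it all together.** A domain in $\mathbb R^k$ has doubling dimension $O(k)$, and a volume argument gives $N\le(17\Delta/\delta)^k$. For constant $\mathtt{MinPts}$ and $\tau$, and large $\Delta/\delta$, the sample size beyond which exact sanitization can be guaranteed is therefore
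$$\lambda\cdot\Theta(\Delta/\delta)^k\cdot\log(\Delta/\delta).$$
DBSCAN attains this bound. No sanitizer, whatever its running time, improves the linear dependence on $\lambda$, the exponent $k$, or the logarithm.

## 6 Discussion

We have found the first two terms of the VC dimension achievable by smoothing a doubling metric, and the order of the sample size needed for exact sanitization. Two questions remain open.

First, Theorems 1 and 4 differ by $O(\rho+\log\log\log\frac1\epsilon)$. The triple logarithm comes from the factor $a^2$ in Lemma 2, and we do not know whether it can be removed.

Second, our smoothed distance satisfies the triangle inequality only up to a factor $(1+\epsilon)^2$. We do not know whether every doubling metric is within a factor $1+\epsilon$ of a true metric whose balls have VC dimension bounded in terms of $\rho$ and $\epsilon$.
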